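# A Short Proof of a Corrected Competitive Ratio for Online Emergency Demand Response Auctions

Claude

*Autonomous unpublished manuscript*

This article revisits the online auction of Zhou, Li, and Wu (2018) for a cloud under emergency demand response (EDR). Their main theorem asserts a competitive ratio $\alpha_1$, the logarithm of the range of per-unit job values. We show that the theorem is false as printed: the ratio of their auction is unbounded, and no online algorithm guarantees $\alpha_1$. We then give a short proof of a corrected theorem. Let $\theta$ be the range of per-unit values net of electricity cost, with power counted as a resource, and let $\lambda=1+\ln\theta$. Assume that (i) the value bounds are known, (ii) the lower bounds exceed the electricity cost, and (iii) jobs are sufficiently small relative to server capacities and power caps. Then a truthful polynomial-time auction is $(\lambda+\ln\lambda+2)$-competitive, while no online algorithm guarantees less than $\lambda$. If an explicit additive term is allowed, the ratio tends to $\max\{1,\ln\theta\}$ as jobs shrink. Both upper bounds follow from one chain of inequalities, which adapts classical exponential pricing and needs no linear program or differential equation. Peak charges cost one further explicit factor, provided each job's net value exceeds its own peak charge.

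CCS Concepts: • **Theory of computation → Online algorithms**; **Algorithmic mechanism design**

Additional Key Words and Phrases: Cloud computing, demand response, posted prices, competitive analysis

## 1 INTRODUCTION

A power grid under stress can order its largest customers to consume less. Data centers suit such *emergency demand response* (EDR) programs, because much of their work can wait (Wierman et al. 2014). During an EDR event, a cloud has a power cap in every time slot. It must decide which jobs to run, and when, before it has seen all of them.

Zhou, Li, and Wu (2018), henceforth ZLW, ask for an auction that (i) answers each bid on arrival, (ii) runs in polynomial time, (iii) is truthful, and (iv) approximately maximizes social welfare. Their main result, Theorem 4.9, states that for small jobs their auction $A_{online1}$ has competitive ratio

$$\alpha_1=\max_k\ \ln\frac{U_k-h_{max}}{L_k-h_{max}}.$$

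Here $U_k$ and $L_k$ bound the value of a unit of resource $k$, and $h_{max}$ is the highest electricity price. Their Theorem 5.9 extends the claim to peak charges.

We do not prove these statements as printed, because they are false. After one arbitrarily small sale, $A_{online1}$ asks more than $L_k$ per unit. It then rejects any number of jobs of that value, although the server is almost empty. Changing the auction cannot save the statement. With one resource, every online algorithm can be forced to a ratio of $1+\alpha_1$. With a binding power cap, no bound in terms of $\alpha_1$ alone is possible.

The goal of this work is a correct theorem, close to the printed one, with as little proof as possible. We keep the whole model, including soft deadlines, many servers and resources, and power caps. We assume known value bounds that exceed the electricity cost, and jobs that take at most a fraction $\varepsilon$ of any capacity or cap. Let $\theta$ be the range of net per-unit values, power included, and let $\lambda=1+\ln\theta$. We prove the following.

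- A truthful polynomial-time auction has an explicit ratio for every $\varepsilon<1$. The ratio is below $\lambda+\ln\lambda+2$ for small $\varepsilon$ (Theorem 4.5(a)), against a lower bound of $\lambda$ (Theorem 6.2).
- With an explicit additive term, the ratio tends to $\max\{1,\ln\theta\}$ as $\varepsilon\to0$ (Theorem 4.5(b)). This also holds for $A_{online1}$ itself, with $\ln\theta=\alpha_1$, when the caps cannot bind and a unit of resource draws a unit of power (Theorem 6.3).
- The same auction handles peak charges with an extra factor $1+\kappa$, the counterpart of ZLW's $1+\alpha_2$, provided each job's net value exceeds its own peak charge (Theorem 5.1).

The key inequality is

$$\mathrm{OPT}\ \le\ \alpha\cdot\mathrm{ALG}+(\text{cost of the optimal allocation at the opening prices}),$$

where $\alpha$ is the growth rate of the prices. ZLW's analysis loses the last term. Opening at a discount makes that term a small fraction of OPT. The proof takes two observations and a telescoping sum. It replaces ZLW's convex program, its Fenchel dual, and their allocation-price relationships.

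Section 2 reviews related work, and Section 3 gives the model. Sections 4 and 5 treat volume and peak charges. Section 6 contains the counterexamples and the analysis of the original auction. Section 7 concludes.

## 2 RELATED WORK

We first review exponential pricing, from which our argument derives. Awerbuch et al. (1993) use exponential costs for online admission control. Bartal et al. (2003) turn such costs into truthful posted prices, start them well below the bidders' values, and bound the optimum through the final prices. Buchbinder and Naor (2009) develop the primal-dual form of the method, and Huang and Kim (2015) add production costs. Splitting welfare into revenue and utility is also standard; see Feldman et al. (2015). None of these ideas is ours.

For one knapsack with small items, Zhou et al. (2008) show that $1+\ln\theta$ is the optimal ratio. Our lower bound is the standard geometric construction for that problem, placed in the EDR model. Zhang et al. (2017) observe that a single-resource price must stay at the lowest value over an initial range of utilization. Our counterexample to $A_{online1}$ is an instance of their observation.

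For jobs with durations, Sun et al. (2022) obtain logarithmic ratios by decomposing the time horizon. Amidu et al. (2025) simplify that analysis to three primal-dual lemmas. Both determine the ratio up to a constant factor. The closest proof to ours is that of Tröbst and Udwani (2024), who obtain $(1+o(1))\ln k$ for fractional matching in $k$-uniform hypergraphs. We take from them the logarithmic discount on the opening price, which gives leading constant one. Lemma 4.4 can be read as a discrete form of their argument. A telescoping sum replaces their integrals and dual constraints, and it covers indivisible jobs, unequal values, and a choice of schedules.

The cloud model is due to ZLW, who build on Zhou et al. (2017). We also use their method of finding a best schedule by fixing its completion time. Our contribution is the correction of their theorems, the short proof in their full model, and the reduction for peak charges.

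## 3 SYSTEM MODEL

Write $[X]=\{1,\dots,X\}$. There are $S$ servers, $K$ resource types, and $T$ slots. Server $s$ has $c_{ks}>0$ units of resource $k$, which draw power $\beta_{ks}>0$ when fully used. Put $\eta_{ks}=\beta_{ks}/c_{ks}$. Slot $t$ has power cap $E_t>0$ and electricity price $h_t\ge0$, and $h_{max}=\max_t h_t$.

Users $1,\dots,I$ arrive in order. User $i$ arrives at time $t_i$ and needs $r_i^k\ge0$ units of each resource $k$, not all zero, for $w_i$ slots. On server $s$, its job draws power $e_{is}=\sum_k\eta_{ks}r_i^k$. Its bid consists of a value $b_i$, a deadline $d_i\le T$, and a nondecreasing lateness penalty $g_i$ with $g_i(0)=0$.

A *schedule* $l$ consists of a server $s$ and a set $T(l)$ of $w_i$ slots in $[t_i,T]$. Its value is $b_{il}=b_i-g_i(\max\{0,\max T(l)-d_i\})$. This lies between $\underline b_i=b_i-g_i(T-d_i)$ and $b_i$. An allocation gives each user at most one schedule and respects all capacities and caps.

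**Definition 3.1 (Truthful Auction).** An auction is *truthful* if reporting the true $(b_i,d_i,g_i)$ always maximizes user $i$'s value minus payment. As in ZLW, arrival times and demands are not strategic.

**Assumption 1 (Value Range).** There are known constants $L_k\le U_k$ such that, whenever $r_i^k>0$,

$$L_k\,w_i\sum_{k'}r_i^{k'}\le\underline b_i\qquad\text{and}\qquad b_i\le U_k\,r_i^k .$$

Moreover, $L_k>h_t\eta_{ks}$ for all $k,s,t$.

These are ZLW's bounds $L_k$ and $U_k$. They assume $L_k>h_t$, which is the same condition when $\eta_{ks}=1$. Section 6.1 shows that the factor $\eta_{ks}$ is needed.

**Assumption 2 (Small Jobs).** For a known $\varepsilon\in(0,1)$, we have $r_i^k\le\varepsilon c_{ks}$ and $e_{is}\le\varepsilon E_t$ for all $i,k,s,t$.

This quantifies ZLW's assumption $r_i^k\ll c_{ks}$. In a fixed system, $\varepsilon$ can be taken to zero as the demands tend to zero.

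### 3.1 The Volume Charge Model

A schedule on server $s$ has electricity cost $C_{il}=e_{is}\sum_{t\in T(l)}h_t$ and *net value* $v_{il}=b_{il}-C_{il}$.

**Definition 3.2 (Social Welfare).** The welfare of an allocation is the sum of the net values of its schedules. Let ALG be the welfare of an auction under truthful bidding, and OPT the offline maximum. The auction is *$R$-competitive* if $\mathrm{OPT}\le R\cdot\mathrm{ALG}$ on every input satisfying Assumptions 1 and 2.

### 3.2 The Volume and Peak Charge Model

Let $e(t)$ be the total power drawn in slot $t$. In this model the welfare is further reduced by $h_{peak}\max_t e(t)$, where $h_{peak}\ge0$. We write $\mathrm{ALG}_{peak}$ and $\mathrm{OPT}_{peak}$ for the resulting quantities.

## 4 ONLINE AUCTION DESIGN UNDER THE VOLUME CHARGE MODEL

Section 4.1 puts servers and power on the same footing. Section 4.2 gives the auction, and Section 4.3 analyzes it.

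### 4.1 Social Welfare Maximization Problem

We regard each packing constraint as a *good*, as listed in Table 1. The value bounds for power come from those already given:

$$L_0=\min_{k,s}\frac{L_k}{\eta_{ks}}>h_{max},\qquad U_0=\max_{k,s}\frac{U_k}{\eta_{ks}}.$$

**Table 1. The goods, and the demand of a schedule that uses server $s$ in slot $t$**

| Good $j$ | Capacity $c_j$ | Demand | $\hat L_j$ | $\hat U_j$ |
|---|---|---|---|---|
| resource $k$ of server $s$ in slot $t$ | $c_{ks}$ | $r_i^k$ | $L_k-h_t\eta_{ks}$ | $U_k-h_t\eta_{ks}$ |
| power in slot $t$ | $E_t$ | $e_{is}$ | $L_0-h_t$ | $U_0-h_t$ |

If $E_t\ge\sum_{k,s}\beta_{ks}$, the cap in slot $t$ *cannot bind*, and we omit its power good. Each schedule now has a demand vector $a_{il}$, with $a_{il}\le\varepsilon c$ coordinatewise. An allocation is feasible exactly when its demand vectors sum to at most $c$. Define

$$\theta=\max_j\frac{\hat U_j}{\hat L_j},\qquad \lambda=1+\ln\theta,\qquad D=\hat L\cdot c .$$

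We have $\ln\theta=\alpha_1$ whenever all $\eta_{ks}=1$ and either no cap can bind or $L_k,U_k$ do not depend on $k$.

**Lemma 4.1.** *A schedule with net value $v$ and demand vector $a$ satisfies $\hat L\cdot a\le 2v$. It also satisfies $v\le\hat U_ja_j$ whenever $a_j>0$.*

*Proof.* Averaging the lower bounds of Assumption 1 with weights $r_i^k$ gives $w_i\sum_kL_kr_i^k\le b_{il}$. Thus the server goods contribute $w_i\sum_kL_kr_i^k-C_{il}\le v$ to $\hat L\cdot a$. Since $L_0\eta_{ks}\le L_k$, the power goods contribute at most $w_iL_0e_{is}-C_{il}\le v$.

For the second claim, take $t\in T(l)$ and $k$ with $r_i^k>0$. Then $v\le U_kr_i^k-h_te_{is}$. As $\eta_{ks}r_i^k\le e_{is}$ and $U_k\le U_0\eta_{ks}$, this is at most both $(U_k-h_t\eta_{ks})r_i^k$ and $(U_0-h_t)e_{is}$. □

### 4.2 Online Auction Design

Fix $M\ge1$. When $z_j$ units of good $j$ have been sold, its unit price is

$$p_j=\hat U_j\,M^{\frac{z_j}{(1-\varepsilon)c_j}-1}. \tag{1}$$

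The price opens at $\hat U_j/M$ and reaches $\hat U_j$ while every job still has room. Its growth rate is measured by

$$\alpha=\max\Big\{1,\ \frac{M^{\varepsilon/(1-\varepsilon)}-1}{\varepsilon}\Big\}, \tag{2}$$

which tends to $\max\{1,\ln M\}$ as $\varepsilon\to0$. We say that a schedule *fits* if $z+a_{il}\le c$.

> **ALGORITHM 1: A Posted-Price Auction $A(M)$**
>
> Initialize $z=0$. Upon the arrival of user $i$:
>
> 1. Compute the prices $p$ from Equation (1).
> 2. Among the schedules that fit, find an $l$ maximizing $v_{il}-p\cdot a_{il}$.
> 3. If such an $l$ exists and the maximum is positive, assign $l$, charge $p\cdot a_{il}+C_{il}$, and add $a_{il}$ to $z$. Otherwise reject.

### 4.3 Theoretical Analysis

**(i) Correctness, Running Time, and Truthfulness.**

**Theorem 4.2.** *$A(M)$ returns a feasible allocation in $O(IST(K+T))$ operations, counting an evaluation of a price or a penalty as one operation.*

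*Proof.* Only schedules that fit are assigned, so the allocation is feasible. For a given user and server, $O(KT)$ operations determine the slots in which the job fits and the charge for each. Fixing the last slot fixes $b_{il}$. The best schedule then adds the $w_i-1$ cheapest earlier slots of $[t_i,T]$ in which the job fits, if there are that many. Linear-time selection finds them in $O(T)$ operations. Try every server and every last slot. □

**Theorem 4.3.** *$A(M)$ is truthful.*

*Proof.* Neither the set of schedules that fit nor their charges depends on $(b_i,d_i,g_i)$. Under a true report, $v_{il}-p\cdot a_{il}$ is the user's utility. The user therefore receives its best option among these schedules and rejection. □

**(ii) Competitive Ratio.**

Let $p^i$ be the price vector when user $i$ arrives, and $p^{I+1}$ the final one. Let $v_i,a_i$ be the net value and demand of user $i$ in the auction. Let $v_i^*,a_i^*$ be the same quantities in an optimal allocation. Each pair is zero if the user is rejected. Put

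$$u_i=v_i-p^i\cdot a_i\ge0,\qquad z^*=\sum_ia_i^*\le c.$$

**Lemma 4.4.** *Under Assumptions 1 and 2, $A(M)$ satisfies $\mathrm{OPT}\le\alpha\,\mathrm{ALG}+p^1\cdot z^*$.*

*Proof.* First, no user prefers its place in the optimum:

$$v_i^*-p^i\cdot a_i^*\le u_i. \tag{3}$$

If that option was available to the auction, this is the selection rule. If not, it demands a good $j$ with $z_j>(1-\varepsilon)c_j$. Then $p_j^i\ge\hat U_j$, and the left side is at most zero by Lemma 4.1.

Second, revenue pays for the rise in prices:

$$(p^{i+1}-p^i)\cdot c\le\alpha\,p^i\cdot a_i. \tag{4}$$

Indeed, selling a fraction $y\le\varepsilon$ of a good multiplies its price by $M^{y/(1-\varepsilon)}$, which is at most $1+\alpha y$ by convexity.

Prices never fall, so (3) remains true with $p^{I+1}$ in place of $p^i$. Summing over $i$, and then using $z^*\le c$, (4), and $\alpha\ge1$, we get

$$
\begin{aligned}
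\mathrm{OPT}-p^1\cdot z^*&\le\sum_iu_i+(p^{I+1}-p^1)\cdot z^*\\
&\le\sum_iu_i+(p^{I+1}-p^1)\cdot c\\
&\le\sum_i\big(u_i+\alpha\,p^i\cdot a_i\big)\ \le\ \alpha\,\mathrm{ALG}.\qquad\square
\end{aligned}
$$

**Theorem 4.5.** *Let Assumptions 1 and 2 hold, and let $\alpha$ be given by Equation (2).*

*(a) With $M=2(\lambda+1)\theta$, the auction $A(M)$ is $R$-competitive for $R=(1+1/\lambda)\alpha$. If $\varepsilon$ is below a threshold depending only on $\theta$, then $R<\lambda+\ln\lambda+2$.*

*(b) With $M=\theta$, it satisfies $\mathrm{OPT}\le\alpha\,\mathrm{ALG}+D$, where $\alpha\to\max\{1,\ln\theta\}$ as $\varepsilon\to0$.*

*Proof.* We have $p^1=\hat U/M\le(\theta/M)\hat L$. In (b), this gives $p^1\cdot z^*\le\hat L\cdot c=D$. In (a), Lemma 4.1 gives $p^1\cdot z^*\le(2\theta/M)\,\mathrm{OPT}=\mathrm{OPT}/(\lambda+1)$. Substitute these bounds in Lemma 4.4.

It remains to estimate $R$. Since $4\le M\le4\lambda\theta$ and $\ln x\le x/e$,

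$$\lim_{\varepsilon\to0}R\le\Big(1+\frac1\lambda\Big)\Big(\lambda+\ln\frac{4\lambda}{e}\Big)\le\lambda+\ln\lambda+\ln4+\frac4{e^2}<\lambda+\ln\lambda+2.\qquad\square$$

## 5 ONLINE AUCTION DESIGN WITH VOLUME AND PEAK CHARGES

ZLW introduce further dual variables and a new auction for peak charges. We run Algorithm 1 unchanged. Suppose that $v_{il}>h_{peak}e_{is}$ for every user $i$ and schedule $l$, where $s$ is the server of $l$. Define

$$\kappa=\max_{i,l}\frac{h_{peak}e_{is}}{v_{il}-h_{peak}e_{is}}.$$

The proof of Lemma 4.1 gives $v_{il}\ge(L_0-h_{max})e_{is}$. So the supposition holds if $L_0>h_{max}+h_{peak}$, and then $\kappa\le h_{peak}/(L_0-h_{max}-h_{peak})$. When all $\eta_{ks}=1$, this condition reads $L_k>h_{max}+h_{peak}$, which ZLW's price function also requires.

**Theorem 5.1.** *Let Assumptions 1 and 2 and the supposition above hold. The auctions of Theorem 4.5(a) and (b) are truthful, run in polynomial time, and satisfy, respectively,*

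$$\mathrm{OPT}_{peak}\le(1+\kappa)R\,\mathrm{ALG}_{peak}\qquad\text{and}\qquad\mathrm{OPT}_{peak}\le(1+\kappa)\alpha\,\mathrm{ALG}_{peak}+D.$$

*Proof.* Allocations and payments are unchanged, so Theorems 4.2 and 4.3 apply. Let $e_i$ be the power drawn by job $i$ while it runs, with $e_i=0$ if it is rejected. The peak is at most $\sum_ie_i$, so

$$\mathrm{ALG}_{peak}\ge\sum_i(v_i-h_{peak}e_i)\ge\frac{\mathrm{ALG}}{1+\kappa}.$$

Also $\mathrm{OPT}_{peak}\le\mathrm{OPT}$. Apply Theorem 4.5. □

The corresponding factor in ZLW's Theorem 5.9 is $1+\alpha_2$, where

$$\alpha_2=\max_i\frac{e_c}{b_i-(w_i+1)e_c},\qquad e_c=h_{peak}\max_se_{is}.$$

Their derivation uses $h_t\le h_{peak}$ and ignores lateness penalties. If $h_t\le h_{peak}$, then $v_{il}-h_{peak}e_{is}\ge\underline b_i-(w_i+1)e_c$. Hence $\kappa\le\alpha_2$ once $b_i$ is replaced by $\underline b_i$, provided the resulting denominators are positive.

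## 6 WORST-CASE PERFORMANCE

This section shows why the printed statements had to change, and what remains true of the original auction.

The auction $A_{online1}$ follows Algorithm 1 with different prices. It enforces the power caps but does not price them. It prices a server good at zero until the first sale, and afterwards at

$$(L_k-h_t)\Big(\frac{U_k-h_t}{L_k-h_t}\Big)^{z_j/c_j}. \tag{5}$$

### 6.1 Counterexamples to the Printed Ratios

In the following examples $S=T=1$, every job has $t_i=d_i=w_i=1$, and $h=h_1$.

**Theorem 6.1.** *For any fixed $h<L<U$, the ratio of $A_{online1}$ is unbounded as $\varepsilon\to0$, even with one resource and a cap that cannot bind. Thus Theorem 4.9 of ZLW is false.*

*Proof.* Take $K=1$, $c_{11}=\beta_{11}=E_1=1$, and $\varepsilon=1/N$. Every job demands $\varepsilon$. Let $N$ users bid $\varepsilon L$, and let one last user bid $\varepsilon U$. Then $L_1=L$ and $U_1=U$ are attained, and $\theta=(U-h)/(L-h)$.

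The first job is accepted. The unit charge then becomes $h+(L-h)\theta^\varepsilon>L$, so the next $N-1$ jobs are rejected. Hence $\mathrm{ALG}\le\varepsilon(1+\theta)(L-h)$, while $\mathrm{OPT}\ge L-h$. The ratio is at least $N/(1+\theta)$. □

For example, $\theta=10$ and $N=1000$ give a ratio above 90, whereas $\alpha_1<2.31$. ZLW's proof starts from dual value zero and then differentiates (5). This misses the jump in price at the first sale.

The same input refutes their Theorem 5.9 when $L>h+2h_{peak}$. Their auction $A_{online3}$ uses (5) with $h_t$ replaced by an electricity price $m\in[h,h+h_{peak}]$. Its unit charge again exceeds $L$ after the first sale. The calculation above applies with $h+h_{peak}$ in place of $h$, while their claimed ratio does not depend on $N$.

**Theorem 6.2.** *Let $n\ge1$ be an integer, $\rho>1$, and $\varepsilon\in(0,1)$. In each system below, $\theta=\rho^n$, and every online algorithm, even a randomized one, has ratio at least $1+n(1-1/\rho)$.*

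*(i) $K=1$, $c_{11}=1$, $\beta_{11}=E_1=\eta$, and $U_1-h\eta=\rho^n(L_1-h\eta)>0$.*

*(ii) $K=n+1$, $h=0$, $E_1=\rho^{-n}$, and $c_{k1}=L_k=U_k=1$, $\beta_{k1}=\rho^{1-k}$ for all $k$.*

*Proof.* Fix an integer $N\ge1/\varepsilon$. Jobs arrive in phases $m=0,\dots,n$, with $N$ identical jobs per phase. In (i), a job of phase $m$ demands $1/N$ and bids $(h\eta+\rho^m(L_1-h\eta))/N$. In (ii), it demands $\rho^{m-n}/N$ of resource $m+1$ only, and bids that same amount.

Both assumptions hold. In either system, a whole phase is feasible, at most $N$ jobs can be accepted, and net values grow by a factor $\rho$ per phase.

Let $y_m$ be the expected fraction of phase $m$ accepted by an $R$-competitive algorithm, so that $\sum_my_m\le1$. The input may stop after any phase $q$, and therefore

$$\sum_{m\le q}\rho^my_m\ge\rho^q/R .$$

Multiply this by $\rho^{-q}-\rho^{-q-1}$ for $q<n$, and by $\rho^{-n}$ for $q=n$, and add. Every $y_m$ receives coefficient one, so $1\ge(1+n(1-1/\rho))/R$. □

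If $L_k$ and $U_k$ must be attained on every input, prepend bids of negligible size that attain them. The theorem has three consequences.

- In (i), take $\rho=\theta^{1/n}$ and let $n\to\infty$. No algorithm has ratio below $\lambda$. For $\eta=1$, this is $1+\alpha_1$.
- In (i) with $\eta>1$ and $h>0$, let $L_1$ decrease to $h\eta$ with $U_1$ fixed. Then $\lambda\to\infty$ while $\alpha_1$ stays bounded. So the factor $\eta_{ks}$ cannot be dropped.
- In (ii), $\alpha_1=0$ while the ratio can be arbitrarily large. So power must enter the definition of $\theta$.

### 6.2 Performance of $A_{online1}$ with an Additive Term

The proof of Lemma 4.4 also recovers the printed constant for the original auction, in the following restricted form.

**Theorem 6.3.** *Let Assumptions 1 and 2 hold, let all $\eta_{ks}=1$, and suppose no cap can bind, so that $\ln\theta=\alpha_1$. Put $\alpha'=\max\{1,(\theta^\varepsilon-1)/\varepsilon\}$. Then $A_{online1}$ satisfies*

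$$\theta^{-\varepsilon}\,\mathrm{OPT}\le\alpha'\,\mathrm{ALG}+\theta^\varepsilon D.$$

*As $\varepsilon\to0$, this becomes $\mathrm{OPT}\le\max\{1,\alpha_1\}\,\mathrm{ALG}+D$.*

*Proof.* A good with $z_j>(1-\varepsilon)c_j$ has price at least $\theta^{-\varepsilon}\hat U_j$. So (3) holds with $\theta^{-\varepsilon}v_i^*$ in place of $v_i^*$. The first sale of good $j$ raises $c_jp_j$ to at most $\theta^\varepsilon c_j\hat L_j$. By convexity, each later sale of $x$ units raises it by at most $\alpha'xp_j$. Therefore

$$\theta^{-\varepsilon}\,\mathrm{OPT}\le\sum_iu_i+p^{I+1}\cdot c\le\sum_i\big(u_i+\alpha'\,p^i\cdot a_i\big)+\theta^\varepsilon D\le\alpha'\,\mathrm{ALG}+\theta^\varepsilon D.\qquad\square$$

## 7 CONCLUSION

The ratios printed by ZLW fail because their analysis omits the opening prices and their auction leaves the power caps unpriced. Once both are accounted for, one telescoping inequality gives a logarithmic guarantee for small jobs with known value bounds above the electricity cost. Peak charges then need no separate auction. Under volume charges and for small jobs, the best worst-case ratio in terms of $\theta$ lies between $\lambda$ and $\lambda+\ln\lambda+2$. We do not know whether the term $\ln\lambda$ is necessary. The analogous term appears in the bound of Tröbst and Udwani (2024).
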